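# How Many Labels Replace Full Disclosure in Reputation-Based Information Design?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Reiffers-Masson and Sundaresan, agents with quadratic costs act more prosocially when a provider publishes information about their actions. We ask what share of the increase produced by full disclosure can always be obtained by publishing one of $N$ labels. Intrinsic values have a density with finite mean, supported on an interval starting at zero. The provider knows the model and selects both the thresholds and the equilibrium.

For single-peaked densities, uniformly in the weight on reputation, two labels secure one half of the increase. This is best possible, and the worst-case share lost with $N$ labels is exactly of order $1/N$. For arbitrary densities we prove the shares $4/9$ and $1-O(N^{-1/5})$, which we do not claim to be sharp. When the weight on reputation tends to zero, the worst-case share over arbitrary densities is exactly $1/2$ for two labels and $1-(\pi^2/3+o(1))/N^2$ for $N$ labels.

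## 1 Introduction.

An electricity provider can encourage households to save energy by making their savings public. It can publish the exact amounts, or it can award a flag to those who reach a threshold. Reiffers-Masson and Sundaresan [13] call these policies type-A and type-B feedback, and they call a policy with several thresholds type-Bm feedback. They give conditions under which a flag induces more saving than exact publication. Their computation for the uniform distribution shows that it can also induce less.

A provider who cannot publish exact amounts will want to know how much less. Is there a number of labels, independent of the society, that recovers 99 percent of the effect of full disclosure?

A routine discretization does not answer this question. When reputation matters little, a threshold moves only the agents just below it. With a fixed number of labels, almost everyone then acts as if nothing were published, whereas full disclosure moves everyone. Moreover, the value of a label depends on who earns it. We show that the answer is nevertheless yes.

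### 1.1 Organization and Main Results.

Section 2 describes the model. Section 3 treats one threshold, and Section 4 treats many. Section 5 studies the limit of a vanishing weight $\beta$ on reputation. The table gives the worst-case share of the full-disclosure gain under Assumption A below, when the provider selects the thresholds and the equilibrium.

| Worst case over | Two labels | $N$ labels |
|---|---|---|
| single-peaked densities, all $\beta$ | exactly $1/2$ | $1-\Theta(1/N)$ |
| all densities, all $\beta$ | between $4/9$ and $1/2$ | between $1-O(N^{-1/5})$ and $1-\frac1{12N}$ |
| all densities, limit $\beta\downarrow0$ | exactly $1/2$ | $1-\frac{\pi^2+o(1)}{3N^2}$ |

The loss of order $1/N^2$, familiar from priority pricing and coarse matching, thus holds in the limit but fails uniformly in $\beta$. Section 6 discusses related works, Section 7 lists what remains open, and Section 8 concludes.

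## 2 Model.

| Symbol | Meaning |
|---|---|
| $F,\ f,\ Q,\ \mu$ | Distribution, density, quantile function and mean of the intrinsic value $w$ |
| $D(w),\ d(w)$ | Increase in action under type-A feedback and under a finite feedback |
| $G_A,\ G_N$ | Gain of type-A feedback and best gain with $N$ labels |
| $C$ | An absolute constant, which may change from line to line |

**Agents and actions:** An agent with intrinsic value $w\ge0$ chooses $a\ge0$, and the provider publishes a label $L(a)$. The agent's utility is
$$aw-\tfrac12\alpha a^2+\beta\,m(L(a)),\qquad \alpha,\beta>0,$$
where $m(\cdot)\ge0$ is the reputation of a label. In an equilibrium every agent best responds, and $m(L(a))=\mathbb E[w\mid L(a)]$ almost surely. Without feedback she would play $w/\alpha$. The *gain* of an equilibrium is $\mathbb E[a-w/\alpha]$.

**Assumption A:** $F$ has a density $f$ and a finite mean $\mu$. Its support is an interval with endpoints $0$ and $\bar w\le\infty$.

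This assumption is in force throughout. It makes $Q$ continuous and strictly increasing on $[0,1)$, with $Q(0)=0$. We call $f$ *single-peaked* if, for some mode $c$ in the support, it is nondecreasing on $(0,c)$ and nonincreasing on $(c,\infty)$. This includes the uniform and Weibull examples of [13].

**Feedback:** Type-A feedback is $L(a)=a$. In its separating equilibrium, $a=w/\alpha+\beta(1-e^{-a/\beta})$ [13, Theorem 1]. We write $G_A$ for the gain of this equilibrium. A type-Bm feedback has thresholds $0=\theta_0<\dots<\theta_N=\infty$ and gives label $j$ to the actions in $[\theta_j,\theta_{j+1})$. We write $G_N$ for the supremum of the gain over such feedbacks with at most $N$ labels and over their equilibria.

**Normalization:** Measuring $w$ in units of $\alpha\beta$ and $a$ in units of $\beta$ leaves $G_N/G_A$ unchanged. We therefore take $\alpha=\beta=1$ until Section 5.

The type-A increase $D=a-w$ then solves $w=-D-\log(1-D)$. Hence $D'=(1-D)/D$, the function $D$ is increasing and concave, and
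$$\tfrac12\min(1,\sqrt w)\le D(w)\le\min(1,\sqrt{2w}).\tag{1}$$
By Jensen's inequality,
$$G_A\le\sigma:=\min(1,\sqrt{2\mu}).\tag{2}$$

In any equilibrium with finitely many labels, let $r(w)$ be the reputation of type $w$, and put $d=a-w$ and $U=r-d^2/2$. The utility $U+w^2/2$ is a maximum of affine functions of $w$, and the action $a=w$ is always available. Thus $d$ is bounded, $U$ is Lipschitz, and
$$U\ge0,\qquad U'=d\quad\text{a.e.}\tag{3}$$

It is convenient to choose the partition of types first and the thresholds afterwards.

**Lemma 1.** *Take cutoffs $0=v_0<v_1<\dots<v_N=\bar w$, and let $m_j$ be the mean of $w$ on the cell $[v_j,v_{j+1})$. The thresholds*
$$\theta_j=v_j+\sqrt{(\theta_{j-1}-v_j)_+^2+2(m_j-m_{j-1})},\qquad 1\le j<N,$$
*have an equilibrium in which $r=m_j$ and $d=(\theta_j-w)_+$ on cell $j$.*

*Proof.* Label $j$ gives type $w$ a value of $r-d^2/2$ of at most $u_j(w)=m_j-\frac12(\theta_j-w)_+^2$. We have $\theta_j>\max(v_j,\theta_{j-1})$. So $u_j-u_{j-1}$ is nondecreasing, and by construction it vanishes at $v_j$. Hence $u_j$ is the largest of these functions on cell $j$. There it is attained by the action $\max(w,\theta_j)$, which lies in $[\theta_j,\theta_{j+1})$. ∎

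Let $\Lambda_j$ be the tent function with value $1$ at $F(v_j)$ and base $[F(v_{j-1}),F(v_{j+1})]$. Fubini's theorem gives
$$m_j-m_{j-1}=\int\Lambda_j\,dQ.\tag{4}$$
Let $p=F(v_j)$, and let $x\geq 0$ be at most the mass of cell $j$. Counting only the quantiles in $[p,p+x]$, we see that the cell contributes at least
$$x\sqrt{2(m_j-m_{j-1})}-B(p,x)\tag{5}$$
to the gain, where
$$B(p,x)=\int_p^{p+x}(Q(q)-Q(p))\,dq=\int_p^{p+x}(p+x-q)\,dQ(q).$$

## 3 Guarantees for type-B feedback.

**Theorem 2.** *Under Assumption A, $G_2\ge\frac49\sigma\ge\frac49G_A$. If $f$ is single-peaked, then $G_2\ge\frac12\sigma\ge\frac12G_A$. No share of $G_A$ above $\frac12$ is guaranteed, even for uniform distributions.*

**Remark:** The proof compares $F$ with a uniform distribution at a cutoff where the reputational value of the flag is smallest so far.

*Proof.* Let $X(p)$ be the difference between the two reputations when the cutoff is $Q(p)$. This is $X_B(Q(p))$ in the notation of [13]. It is $C^1$ on $(0,1)$, extends continuously to $X(0)=\mu$, and satisfies
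$$p(1-p)X(p)=H(p):=\int_0^p(\mu-Q(q))\,dq.$$
Call $p\in[0,1)$ a *record* if it minimizes $X$ on $[0,p]$. At a record, $H'(p)\le(1-2p)X(p)$.

Let $p$ be a record. Take $x=1-p$, or any $x\in[0,1-p)$ with $X(p+x)\ge X(p)$. Then $H(p+x)\ge(p+x)(1-p-x)X(p)$, and so
$$B(p,x)=H(p)+xH'(p)-H(p+x)\le x^2X(p).$$
By (5), passing to the limit if $p=0$,
$$G_2\ge\tau-\tau^2/2,\qquad \tau=x\sqrt{2X(p)}.\tag{6}$$
In particular, (6) holds at every record with $\tau=t(p):=(1-p)\sqrt{2X(p)}$.

If $t(0)\le1$, then (6) gives $G_2\ge t(0)/2=\sigma/2$. So assume $t(0)>1$, in which case $\sigma=1$.

Fix $T\in[1,t(0)]$ and let $p_1$ be the largest record with $t(p_1)\ge T$. It exists because such records form a closed set bounded away from $1$. If $X\ge X(p_1)$ on $[p_1,1)$, we may take $\tau=1$ in (6) and obtain $G_2\ge1/2$. Otherwise let
$$p_2=\inf\{q>p_1:X(q)<X(p_1)\}.$$
Then $p_2$ is a record and $X(p_2)=X(p_1)$. It is also a limit of larger records, so $t(p_2)\le T$.

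*Arbitrary densities.* We have $\tau-\tau^2/2\ge4/9$ on $[2/3,4/3]$. If $t(0)\le4/3$, use $\tau=t(0)$. Otherwise take $T=4/3$. If $t(p_2)\ge2/3$, use $\tau=t(p_2)$. If not, then
$$(p_2-p_1)\sqrt{2X(p_1)}=t(p_1)-t(p_2)>2/3,$$
so $\tau=2/3$ is allowed at $p_1$.

*Single-peaked densities.* Take $T=1$. We claim that $X$ is constant on $[p_1,p_2]$. If not, choose $\kappa$ strictly between $X(p_1)$ and the maximum of $X$ on this interval. The function $H(p)-\kappa p(1-p)$ vanishes at $0$ and $1$, and takes negative, positive and negative values in that order. Its derivative therefore takes the signs $-,+,-,+$ in order.

At $p=F(w)$ this derivative equals $2\kappa F(w)-w$ plus a constant. So $f$ is above, below and again above $1/(2\kappa)$ on sets of positive measure, a contradiction. Every point of $[p_1,p_2]$ is thus a record, and one of them has $t=1$.

*Sharpness.* Let $F$ be uniform on $[0,b]$. If a positive mass earns the flag, it raises reputation by at most $b/2$. Only types within $\sqrt b$ below the threshold then move, so $G_2\le1/2$. Meanwhile $G_A\to1$ as $b\to\infty$. ∎

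We shall also use $X_*=\inf_pX(p)$ as a measure of dispersion. Splitting the expectation at $Q(p)$ gives
$$\mathbb E|w-Q(p)|\le X(p),\tag{7}$$
so $X_*>0$.

**Lemma 3.** *If $G_2\le1$, every interval of length $l$ has probability at most $2l/X_*+\sqrt{2/X_*}$.*

*Proof.* Put $\delta=\sqrt{2X_*}$. A single cutoff at $u$ gives $d\ge\delta/2$ on $[u,u+\delta/2]$. Each interval of length $\delta/2$ therefore has probability at most $2/\delta$. At most $2l/\delta+1$ of them cover an interval of length $l$. ∎

## 4 Guarantees for type-Bm feedback.

**Theorem 4.** *There is an absolute constant $C$ such that the following hold under Assumption A, for all $\alpha,\beta>0$ and $N\ge2$.*

1. *If $f$ is single-peaked, then $G_N\ge(1-C/N)\,G_A$.*
2. *For arbitrary $f$, we have $G_N\ge(1-CN^{-1/5})\,G_A$.*
3. *If $F$ is exponential with mean $9N\alpha\beta/2$, every equilibrium of every deterministic feedback with at most $N$ labels has gain less than $(1-\frac1{12N})\,G_A$.*

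**Remark:** Part 3 allows labels that are not intervals of actions. By parts 1 and 3, $\log_2(1/\varepsilon)+O(1)$ published bits per agent are necessary and sufficient to guarantee the share $1-\varepsilon$ for all single-peaked densities.

Call $\mathbb E[D-d]$ the *shortfall* of an equilibrium. If an equilibrium with $N$ labels has shortfall at most $\varepsilon\sigma$, Theorem 2 gives $G_A\le(1+9\varepsilon/4)G_N$.

For parts 1 and 2 it therefore suffices to construct, for each $n\ge2^{15}$, an equilibrium with at most $Cn$ labels and shortfall at most $C\sigma/n$ or $C\sigma n^{-1/5}$, respectively. Small $N$ are covered by enlarging $C$. We may also assume $G_2\le1$, since otherwise $G_N\ge G_A$.

### 4.1 Tracking the type-A equilibrium.

Finitely many labels need not approximate the type-A actions. The next lemma shows that they can approximate the type-A utilities, whose derivatives are the actions.

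**Lemma 5.** *Let $J=[u,v]$ be a compact interval in the support, with $0<u<v$. Let $k>0$ be Lipschitz on $J$, with*
$$k'\ge-\tfrac14\min(1,k),\qquad D(u)\le4k(u).$$
*Put $h=Dk$ and $M=\int_J(1+|h'|)/h$. Some type-Bm equilibrium with at most $2M+3$ labels has $d\ge0$ and*
$$D-d\le\min(1,6k)\quad\text{a.e. on }J.\tag{8}$$
*Moreover, let $b\in J$. If $f$ is nonincreasing on $I=[b,v]$, or nondecreasing on $I=[u,b]$, then*
$$\int_I(D-d)f\le4k(b)f(b)+2\int_I|k'|f.\tag{9}$$

*Proof.* Divide $J$ into $\lceil2M\rceil$ cells, each with $\int(1+|h'|)/h\le1/2$. Add the cells below and above $J$, and apply Lemma 1. A cell in $J$ has length at most $\frac12\max h\le\frac12e^{1/2}\min h$, the extrema being taken over the cell. Hence $|r-w|\le h$ a.e. on $J$.

Let $\Delta=U-(w-D^2/2)$. Then
$$\Delta'=d-D,\qquad \tfrac12(d^2-D^2)=r-w-\Delta,\qquad 2h'\ge-\tfrac12D\min(1,k).$$
Since $U(u)=m_0\le u$, we have $\Delta(u)\le D(u)^2/2\le2h(u)$. Wherever $\Delta>2h$, we have $D^2-d^2>2h$, and so $\Delta'<-k\le2h'$. Thus $\Delta\le2h$ throughout $J$. It follows that $D^2-d^2\le6h$, which gives (8).

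Wherever $\Delta<-2h$, we have $d^2>D^2+2Dk$, and so
$$\Delta'>D(\sqrt{1+2k}-1)\ge\tfrac12D\min(1,k)\ge-2h'.$$
Therefore $z=\max(\Delta,-2h)$ satisfies $|z|\le2k$ and $D-d\le-z'$ a.e.

On an interval $I'\subset J$ with one endpoint at $b$, this gives $\int_{I'}(D-d)\le4k(b)+2\int_{I'}|k'|$. Apply this to $I'=I\cap\{f>t\}$ and integrate over $0<t<f(b)$ to obtain (9). ∎

We use the following two choices of $k$. In both, $J$ is intersected with the support.

*Case 1: $\mu\le1$.* Here $\sigma\ge\sqrt\mu$. Take
$$k=\frac{\mu+w+w^2}{n\sqrt\mu},\qquad J=[\mu/n^2,\ n^2\mu].$$
The hypotheses of Lemma 5 follow from (1). Also
$$\int_J\frac{dw}h\le2n\sqrt\mu\left(\int_0^\infty\frac{dw}{\sqrt w(\mu+w)}+\int_1^\infty\frac{dw}{w^2}\right)\le Cn.$$
The function $h$ is increasing and grows by a factor of at most $n^{12}$ across $J$. So $M\le Cn$.

Below $J$ we have $D\le\sqrt{2\mu}/n$, and above $J$ we have $D\le\sqrt2\,w/(n\sqrt\mu)$. The shortfall outside $J$ is therefore at most $C\sigma/n$.

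*Case 2: $\mu>1$.* Here $\sigma=1$. Given $c$ in the support and $\ell\ge\max(16,\mathbb E|w-c|)$, put
$$y_0=16\max(1,\ell/n^2),\qquad y=y_0+|w-c|,$$
and take
$$k=\frac1n\left(\sqrt{\ell y}+\frac{y^2}\ell\right),\qquad J=\{w\ge n^{-2}:\ y\le n\ell/16\}.$$
Then $y_0\le\ell$, $\mathbb Ey\le2\ell$ and $k\ge16/n$. On $J$ we have $|k'|\le1/4$ and $|k'|\le2k/y\le k/8$. At the left endpoint, either $u=n^{-2}$ or $k(u)\ge n\ell/256\ge1$. In both cases $D(u)\le4k(u)$.

Next,
$$\int_J\frac{dw}k\le2n\int_0^\infty\frac{ds}{\sqrt s+s^2}\le Cn.$$
Together with (1) and $k\ge16/n$, this gives $\int_J1/h\le Cn$. Also $\int_J|h'|/h\le\frac14\int_J1/k+\log(2n)$. So $M\le Cn$. By (1) and Markov's inequality, the shortfall outside $J$ is at most $(\sqrt2+32)/n$.

It remains to bound the shortfall inside $J$.

### 4.2 Single-peaked densities.

*Proof of part 1.* Let $c$ be a mode. By Khinchine's representation of unimodal laws, $w$ is distributed as $c+VT$, where $V$ is uniform on $[0,1]$ and independent of $T$. Since $w\ge0$, we have $T\ge-c$ and hence $c\le2\mu$. For every $b$,
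$$\mathbb E|w-b|\ge\tfrac14\mathbb E|T|=\tfrac12\mathbb E|w-c|.$$
By (7), it follows that $X_*\ge\frac12\mathbb E|w-c|$.

In Case 1, use (8) on $w\le3$, where $k\le(\mu+4w)/(n\sqrt\mu)$. On $w\ge3$, use (9) with
$$f(3)\le\mathbb P(w\ge2)\le\frac\mu2,\qquad k(3)\le\frac{13}{n\sqrt\mu},\qquad k'\le\frac{3w}{n\sqrt\mu}.$$
Both parts contribute at most $C\sqrt\mu/n$.

In Case 2, take $\ell=\max(16,\mathbb E|w-c|)$. On the central region $y\le2y_0$ we have $\min(1,6k)\le Ck/y$. Indeed, either $y\le32$, or $y\le32\ell/n^2$ and then $k/y\ge1/\sqrt{32}$.

On the rest of $J$, use (9) with $b=c\pm y_0$. We have $f(b)\le\mathbb P(y\le2y_0)/y_0$, and $k(b)\le4k$ on the central region. So $k(b)f(b)\le8\,\mathbb E[k/y]$. Since $|k'|\le2k/y$, the shortfall in $J$ is at most
$$C\,\mathbb E[k/y]\le\frac Cn\left(\mathbb E\sqrt{\ell/y}+2\right).$$
If $\ell=16$, then $\sqrt{\ell/y}\le1$. Otherwise $X_*\ge\ell/2$, and Lemma 3 gives $\mathbb P(y\le t)\le8t/\ell+2/\sqrt\ell$. As $y\ge16$,
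$$\mathbb E\sqrt{\ell/y}\le1+\int_1^{\sqrt\ell/4}\left(\frac8{s^2}+\frac2{\sqrt\ell}\right)ds\le10.\qquad∎$$

### 4.3 Arbitrary densities.

Without (9), tracking works only for populations that are not too dispersed. For the others we use equally spaced quantiles with a random shift.

**Proposition 6.** *Let $0<\varepsilon\le1/8$. If $X_*\ge\varepsilon^{-3}$ and $N\ge1/\varepsilon+2$, then $G_N\ge1-28\varepsilon$.*

*Proof.* We may assume $G_2\le1$. By Lemma 3, an interval of probability $\varepsilon$ has length at least $1/(4\varepsilon^2)$.

Place cutoffs at the quantiles $\xi+j\varepsilon\in(0,1)$, with $\xi$ uniform on $(0,\varepsilon)$. By (4), the reputation jump at a cutoff quantile $p\in(\varepsilon,1-\varepsilon)$ is
$$Y(p)=\frac1\varepsilon\int(\varepsilon-|s-p|)_+\,dQ(s)\ge\frac1{8\varepsilon^2}.$$
Use (5) with $x(p)=\varepsilon\sqrt{2/Y(p)}\le4\varepsilon^2$ and average over $\xi$. This gives
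$$G_N\ge2(1-2\varepsilon)-\frac1\varepsilon\int_\varepsilon^{1-\varepsilon}B(p,x(p))\,dp.$$

Put $b=\varepsilon-4\varepsilon^2$ and $S=[\varepsilon,1-b]$. On $S$ define
$$Z(q)=\int_S(b-|s-q|)_+\,dQ(s),\qquad d\nu=\frac{dQ}Z.$$
The function $Z$ is continuous and positive, so $\nu$ is finite. If $0\le q-p\le x(p)$, then $q\in S$ and $\varepsilon Y(p)\ge Z(q)$. Hence $x(p)^2\le2\varepsilon^3/Z(q)$. For fixed $q$ it follows that
$$\int_{p\le q}(p+x(p)-q)_+\,dp\le\frac{\varepsilon^3}{Z(q)}.$$
Fubini's theorem now gives $G_N\ge2-4\varepsilon-\varepsilon^2\nu(S)$.

The function $t\mapsto\nu([t,t+b])$ has integral $b\,\nu(S)$ and vanishes outside an interval of length $1$. By the Cauchy–Schwarz inequality,
$$b^2\nu(S)^2\le\int\nu([t,t+b])^2\,dt=\iint_{S^2}\frac{(b-|s-q|)_+}{Z(s)Z(q)}\,dQ(s)\,dQ(q).$$
Since $2/(Z(s)Z(q))\le Z(s)^{-2}+Z(q)^{-2}$, the right side is at most $\nu(S)$. Thus $\nu(S)\le b^{-2}$, and
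$$G_N\ge2-4\varepsilon-(1-4\varepsilon)^{-2}\ge1-28\varepsilon.\qquad∎$$

*Proof of part 2.* We use (8) and the inequality $\min(1,s+t)\le s+\sqrt t$ for $s,t\ge0$. In Case 1, the shortfall in $J$ is at most
$$\mathbb E\left[\frac{6(\mu+w)}{n\sqrt\mu}+w\sqrt{\frac6{n\sqrt\mu}}\right]\le\frac{C\sigma}{\sqrt n}.$$
In Case 2, if $X_*\ge n^{3/5}$, apply Proposition 6 with $\varepsilon=n^{-1/5}$. Otherwise (7) provides $c$ with $\mathbb E|w-c|\le\ell:=n^{3/5}$. The shortfall in $J$ is then at most
$$\mathbb E\left[\frac{6\sqrt{\ell y}}n+y\sqrt{\frac6{n\ell}}\right]\le C\left(\frac\ell n+\sqrt{\frac\ell n}\right)\le Cn^{-1/5}.\qquad∎$$

### 4.4 The exponential distribution and an unavoidable loss.

*Proof of part 3.* Here $\mu=9N/2$. Put $\eta=1/(2\mu)=1/(9N)$. For Lipschitz $g$, the exponential law satisfies $\mathbb E[g(w)-g(0)]=\mu\,\mathbb Eg'$.

Consider an equilibrium with gain $G>0$. Apply the identity to $U$ and to $w-D^2/2$. By (3) and $\mathbb Er=\mu$,
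$$\mathbb E[U-U(0)]=\mu G,\qquad G\le1-\eta\,\mathbb Ed^2,\qquad G_A=1-\eta\,\mathbb ED^2\ge1-\eta.$$
We show that a small number of labels forces $\mathbb Ed^2$ to be large.

Let $\gamma(s)$ be the distance from $s$ to the least reputation that is at least $s$. Then $d^2/2=r-U\ge\gamma(U)$, and so $d^2\ge\sqrt{2\gamma(U)}\,U'$.

If $U(w)>U(0)$, the reputations divide $[U(0),U(w)]$ into at most $N$ pieces. On a piece of length $l$, the integral of $\sqrt{2\gamma}$ is at least $\frac{2\sqrt2}3l^{3/2}$. By convexity,
$$\int_0^wd^2\ge\frac{2\sqrt2}{3\sqrt N}\,(U(w)-U(0))_+^{3/2}.$$
Take expectations, and use the exponential identity and Jensen's inequality:
$$\mathbb Ed^2\ge\frac{2\sqrt2}{3\mu\sqrt N}(\mu G)^{3/2}=2G^{3/2}.$$
Therefore $G+2\eta G^{3/2}\le1$.

At $G_0=(1-\eta)(1-3\eta/4)$, Bernoulli's inequality and $\eta\le1/18$ give
$$G_0+2\eta G_0^{3/2}>1+\eta/4-9\eta^2/2\ge1.$$
Hence $G<G_0\le(1-\frac1{12N})G_A$. ∎

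## 5 Weak reputational concerns and an explicit constant.

We now fix $F$ and $\alpha$ and let $\beta$ tend to zero. Define
$$\rho_N(F)=\liminf_{\beta\downarrow0}\frac{G_N}{G_A},\qquad \rho_N=\inf_F\rho_N(F),$$
where the infimum is over all $F$ satisfying Assumption A. Let $F_*$ have the density $f_*(w)=2\sin^2(\pi w)$ on $[0,1]$.

**Theorem 7.** *We have $\rho_2=1/2$ and $\rho_N\ge1-\frac{\pi^2}{3N^2}-\frac C{N^3}$. Moreover,*
$$\lim_{N\to\infty}N^2(1-\rho_N)=\lim_{N\to\infty}N^2(1-\rho_N(F_*))=\frac{\pi^2}3.$$

**Remark:** The guarantee needs no continuity of $f$. It is obtained by placing the cutoffs at random quantiles whose law does not depend on $F$.

*Proof.* Take $\alpha=1$. Then $G_A/\beta=\mathbb ED(w/\beta)\to1$. Fix cutoffs at which $F'=f$. For small $\beta$, Lemma 1 gives $\theta_j=v_j+\sqrt{2\beta(m_j-m_{j-1})}<v_{j+1}$. Cell $j$ contributes $\int_{v_j}^{\theta_j}(F(w)-F(v_j))\,dw$ to the gain. Hence
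$$\rho_N(F)\ge\sum_{j=1}^{N-1}f(v_j)(m_j-m_{j-1}).\tag{10}$$

*Two labels.* With $X$ and $H$ as in Section 3,
$$\int_0^{\bar w} f\,X(F)\,F(1-F)\,dw=\int_0^1H(p)\,dp=\frac12\int_0^{\bar w} F(1-F)\,dw.$$
So a cutoff drawn with density proportional to $F(1-F)$ gives the right side of (10) the mean $1/2$. The uniform example in Theorem 2 shows that $\rho_2\le1/2$.

*The guarantee for $N$ labels.* We may assume that $N$ is large. Put $h=1/(N-1)$, draw $\xi$ uniformly from $(0,h)$, and take $v_j=Q(F_*(\xi+(j-1)h))$. Almost surely $F'(v_j)=f(v_j)$ for all $j$.

Let $\varphi(x)=f(Q(F_*(x)))$, which is positive and finite a.e. Let $\Lambda(x,y)$ be the value at $F_*(y)$ of the tent with peak at $F_*(x)$ and base $[F_*(x-h),F_*(x+h)]$. We have $dQ(q)\ge dq/f(Q(q))$ as measures. So (4) and (10) give
$$\rho_N(F)\ge\frac1h\iint\frac{\varphi(x)}{\varphi(y)}\Lambda(x,y)f_*(y)\,dx\,dy.$$
Pair $(x,y)$ with $(y,x)$ and use the inequality of arithmetic and geometric means. The unknown density cancels:
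$$\rho_N(F)\ge\frac2h\iint_{0<y-x<h}\sqrt{f_*(x)f_*(y)\Lambda(x,y)\Lambda(y,x)}\,dx\,dy.\tag{11}$$

Write $x=c-t/2$ and $y=c+t/2$, and keep only the region $\bar c:=\min(c,1-c)\ge2h$. Consider the averages of $f_*$ over the two intervals of length $l$ centered at $c\pm z$, and let $A(z,l)$ be the mean of their logarithms. The square root in (11) equals
$$\left(1-\frac th\right)\exp\left[A\left(\tfrac t2,0\right)+A\left(\tfrac h2,h-t\right)-A\left(\tfrac{h-t}2,h\right)\right].$$

On $[c-h,c+h]$, the function $f_*$ is comparable to $\bar c^2$, and $|f_*^{(i)}|\le C\bar c^{\,2-i}$ for $i\le4$. Since $A$ is even in each argument, Taylor's theorem gives, for $|z|\le h/2$ and $l\le h$,
$$A(z,l)=\log f_*(c)+\frac{z^2}2(\log f_*)''(c)+\frac{l^2}{24}\frac{f_*''(c)}{f_*(c)}+O\!\left(\frac{h^4}{\bar c^4}\right).$$
Now $f_*(\log f_*)''=-4\pi^2$. Using $e^s\ge1+s$, we find that the square root is at least
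$$\left(1-\frac th\right)\left[f_*(c)-\pi^2ht-\frac{t(2h-t)}{24}f_*''(c)-\frac{Ch^4}{\bar c^2}\right].$$

The density $\frac2h(1-t/h)$ on $[0,h]$ has mean $h/3$. Over $[2h,1-2h]$, the integrals of $f_*$, $f_*''$ and $\bar c^{-2}$ are $1-O(h^3)$, $O(h)$ and $O(1/h)$. Thus (11) gives $\rho_N\ge1-\pi^2h^2/3-Ch^3$, as required.

*Sharpness.* Let $F=F_*$ and consider any type-Bm equilibrium. Actions increase with the type, so the cells are intervals. We have $d\ge0$, because an agent with $a<w$ could profitably raise her action within her label.

The function $U=\beta r-d^2/2$ lies in $[0,\beta]$ and has derivative $d$. Hence $d\le\sqrt{2\beta}$ a.e. and $\int_0^1d^2\le\sqrt2\,\beta^{3/2}$.

Let $s=-f_*'/f_*=-2\pi\cot(\pi w)$, so that $\mathbb E[sw]=1$. Integrating by parts gives, uniformly over equilibria,
$$\frac{\mathbb Ed}\beta=\frac{\mathbb E[sU]}\beta=1-\mathbb E\big[\operatorname{Cov}(s,w\mid\text{cell})\big]+O(\sqrt\beta).$$
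Since $s$ is increasing, each covariance is nonnegative. By the law of total covariance, splitting cells into subintervals can only decrease their mean.

Fix $\varepsilon\in(0,1/2)$. Add the cutoffs $\varepsilon$ and $1-\varepsilon$, and a uniform grid of $\lceil\sqrt N\rceil$ points. There are now at most $N+o(N)$ cells, all of length $o(1)$. A cell of length $l$ in $[\varepsilon,1-\varepsilon]$ contributes, uniformly,
$$(1+o(1))\frac{f_*s'\,l^3}{12}=(1+o(1))\frac{\pi^2l^3}3.$$
By convexity, these contributions sum to at least $(1-o(1))(1-2\varepsilon)^3\pi^2/(3N^2)$. Letting $\varepsilon\downarrow0$ gives $\liminf_NN^2(1-\rho_N(F_*))\ge\pi^2/3$. ∎

## 6 Related works.

**Reputation and category reporting:** The model of [13] builds on Bénabou and Tirole [2]. The type-A equilibrium, the function $X$ and the uniform example come from [13]. The shape of $X$ for single-peaked densities, of which we reprove what we need, goes back to Jewitt [8]. Harbaugh [5] and Cartwright and Patel [4] show that reporting donations in categories can raise giving. Rayo [12], Xiao [19] and Whitmeyer [16] characterize optimal signals, ratings or labels in other models. We know of no earlier guarantee for the present model that is uniform over distributions.

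**Coarse classes:** Wilson [18] obtains losses of order $1/N^2$ for priority classes, and Shao [15] does so for matching. McAfee [9] shows that two classes capture half the gain from assortative matching under hazard rate conditions; see also [6]. The covariance at the end of Section 5 is a matching loss between $w$ and its score $s$. Theorem 7 needs no shape condition and identifies the worst-case constant. Theorem 4 shows that the quadratic rate does not hold uniformly in $\beta$.

**Approximation guarantees:** When status depends on rank, Moldovanu, Sela and Shi [10] and Immorlica, Stoddard and Syrgkanis [7] give constant-factor guarantees for two categories under distributional assumptions. Their benchmark is the optimal mechanism, while ours is full disclosure. Agrawal, Feng and Tang [1] obtain a ratio $1+\Theta(1/N)$ for quantile disclosure of an exogenous product quality. There, labels are not earned by effort.

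**Techniques:** Averaging over a shifted grid in a suitable parametrization is the idea of Sas's theorem on inscribed polygons [14]. The bound on $\nu(S)$ in Proposition 6 is a version of Willerton's inequality between spread and magnitude [17]. The last step of Theorem 7 is the usual high-resolution quantization argument [11]. The density $f_*$ is known as the minimizer of Fisher information on an interval [3].

## 7 Discussion and extensions.

**Arbitrary densities.** Two gaps remain when both $f$ and $\beta$ are arbitrary. The best share for one threshold lies in $[4/9,1/2]$, and the exponent of the loss lies in $[1/5,1]$. We have not determined either.

**Equilibrium selection.** Our guarantees concern the equilibrium of Lemma 1, and the same thresholds may have other equilibria. Our impossibility results hold for every equilibrium.

**Privacy.** We limit the number of labels. This differs from the mean square privacy measure of [13], which our results do not bound.

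## 8 Conclusions.

A provider who can select the equilibrium recovers any fixed share below one of the full-disclosure gain with a number of labels that does not depend on $\alpha$, on $\beta$, or on the distribution in Assumption A. For single-peaked densities, one flag recovers half, and the worst-case loss with $N$ labels is of order $1/N$. In the limit of weak reputational concerns, the worst-case loss over all densities is asymptotically $\pi^2/(3N^2)$.
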